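\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\no}{\mathtt{no}}
\newcommand{\yes}{\mathtt{yes}}
\newcommand{\db}[1]{\langle #1\rangle}

\title{Polarization under Confirmation Bias\\ Can Take Doubly Exponential Time to Settle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long beliefs take to settle in the polarization model of Alvim, Amorim, Knight, Quintero and Valencia, where an opinion at distance $d$ is discounted by the factor $1-d$. On strongly connected influence graphs this time is singly exponential at worst. We show that it can be doubly exponential on weakly connected graphs with two unrelenting influencers at exactly $0$ and $1$. In one unweighted family of $n$-agent societies, almost all agents agree for $2^{2^{\Omega(n)}}$ steps, and yet the society ends in two equal camps at opposite extremes. Without the bias, the same societies settle in time independent of $n$ and do not split in this way. We also find the worst case over all graphs. If influences are multiples of $1/q$ and initial beliefs lie in $\{0,1\}\cup[\delta,1-\delta]$, then for fixed $\delta\le1/4$ and fixed accuracy below $1/4$ the largest settling time $T$ satisfies $\ln\ln T=(1+o(1))\,n\ln(qn)$.
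\end{abstract}

\section{Introduction}

Models of opinion formation are often judged by their long-run predictions: will a society reach agreement, or will it stay divided? Such predictions come from limit theorems, or from simulations that are run until nothing seems to move. Both methods rely on the long run arriving reasonably soon.

Alvim, Amorim, Knight, Quintero and Valencia~\cite{AAKQV} study polarization in a variant of the DeGroot model~\cite{DeG} whose agents have \emph{confirmation bias}. They prove that a strongly connected society reaches consensus unless all its members are \emph{radical}, that is, hold belief $0$ or $1$. Their argument is quantitative. Let $\Inf_{\min}$ be the least positive influence, and let $\beta_{\min}$ be one minus the initial spread of beliefs. Then every $n-1$ steps the spread loses at least a fraction $(\Inf_{\min}\beta_{\min}/n)^{n-1}$ of its value. A singly exponential time is unavoidable on directed graphs, even without bias~\cite{OT,CFN}.

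The societies of most interest for polarization are not strongly connected. One scenario simulated in~\cite{AAKQV} has two \emph{unrelenting influencers} with opposite views, who address the public and listen to nobody. In the DeGroot model the singly exponential bound extends to all such graphs. We ask how far it extends under confirmation bias, and find that one more exponential is both necessary and sufficient.

\subsubsection*{Our approach}
An agent who is close to one extreme hardly hears an influencer at the other. This lets the pulls on a small group cancel to first order, so that the group approaches an extreme at rate $1/t$. Three agents suffice, with all weights equal to $1$. We feed this slow signal to other agents in two ways, each of which makes the exponent of $t$ exponentially small. For the upper bound we classify the strongly connected components by their response to radical opinions, and we measure their progress in odds and log-odds.

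\subsubsection*{Main Contributions}
Assume that influences are multiples of $1/q$ and that initial beliefs lie in $\{0,1\}\cup[\delta,1-\delta]$. Let $T(\eps)$ be the time after which all beliefs stay within $\eps$ of their limits.
\begin{enumerate}
\item We construct unweighted societies of bounded in-degree in which only $O(\log\log t)$ agents have belief below $0.8$ at time $t$, although half of all agents converge to $0$ and the other half stay at $1$ (Theorem~\ref{thm:latent}).
\item For all $n\ge6$ and $q\ge1$ we construct a society with $\delta=1/4$ and $T(\eps)\ge(1/(4\eps))^{(qn/500)^{n-5}}-1$ for every $\eps<1/4$ (Theorem~\ref{thm:lower}).
\item On every influence graph, $T(\eps)\le(q/(\delta\eps))^{(Cqn)^n}$ for $\eps\le1/2$, where $C$ is an absolute constant (Theorem~\ref{thm:upper}).
\end{enumerate}
Our examples are not strongly connected, and they have influencers at exactly $0$ and $1$. If the graph is strongly connected, or if one of these two beliefs is initially absent, the time is singly exponential again (Proposition~\ref{prop:single}).

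\subsubsection*{Organization}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:examples} gives the constructions. Section~\ref{sec:upper} develops the upper bound, and Section~\ref{sec:conditions} gives necessary conditions for slow convergence. Related work is in Section~\ref{sec:related} and conclusions are in Section~\ref{sec:conclusion}. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{The Model}\label{sec:model}

We use the model of~\cite{AAKQV} without change.

\subsection{Static Elements of the Model}
There is a set $\Ag$ of $n\ge2$ agents. A \emph{belief configuration} is a vector $B\in[0,1]^\Ag$, and the values $0$ and $1$ are called \emph{radical}. As in the simulations of~\cite{AAKQV}, we cut $[0,1]$ into five bins $[0,0.2),\dots,[0.8,1]$. If bin $r$ has midpoint $y_r$ and holds a fraction $\pi_r$ of the agents, the Esteban--Ray \emph{polarization}~\cite{ER} is
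\[
\rho(B)=K\sum_{r,s}\pi_r^{1+\alpha}\pi_s\,|y_r-y_s|,
\]
for fixed $K>0$ and $\alpha\in(0,2)$. If all but a fraction $p$ of the agents share a bin, then $\rho(B)\le2Kp$. Two equal camps in the two extreme bins give the value $\rho^*=0.8K/2^{1+\alpha}$.

\subsection{Dynamic Elements of the Model}
The \emph{influence} of $j$ on $i$ is $\Inf_{j,i}\in[0,1]$, with $\Inf_{i,i}=1$. Let $\Ag_i=\{j:\Inf_{j,i}>0\}$. Put $w_{ij}=\Inf_{j,i}/|\Ag_i|$ for $j\ne i$ and $w_{ii}=0$, and write $j\to i$ when $w_{ij}>0$. The \emph{confirmation-bias update} is $B^{t+1}=F(B^t)$, where
\[
F_i(x)=x_i+\sum_jw_{ij}\,f(x_j-x_i),\qquad f(d)=d\,(1-|d|).
\]
The \emph{classical update} has $d$ in place of $f(d)$. Unless we say otherwise, the update is the confirmation-bias one.

On $[-1,1]$ the function $f$ is odd and $1$-Lipschitz, and $f'$ is $2$-Lipschitz. Also $f(1-x)=f(x)$ on $[0,1]$. Each $F_i(x)$ is a convex combination of the $x_j$ with $j\in\Ag_i$. Since $\sum_jw_{ij}\le1-1/n$, the map $F$ is $3$-Lipschitz in the maximum norm $\|\cdot\|$, and
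\begin{equation}\label{eq:slope}
\partial F_i/\partial x_i\ge1/n .
\end{equation}
In the beliefs of other agents, $F_i$ need not be monotone.

\begin{defi}[Society]
Let $q\ge1$ be an integer and $0<\delta\le1/2$. An \emph{$(n,q,\delta)$-society} is an influence graph on $n$ agents whose influences are multiples of $1/q$, together with initial beliefs in $\{0,1\}\cup[\delta,1-\delta]$. It is \emph{unweighted} if $q=1$.
\end{defi}

\begin{defi}[Settling Time]
If $B^t$ converges to $B^\infty$, then $T(\eps)$ is the least $t_0$ such that $\|B^t-B^\infty\|\le\eps$ for all $t\ge t_0$.
\end{defi}

The parameter $q$ cannot be replaced by $1/\Inf_{\min}$. An agent who hears two opposite radicals with influences that differ by $\iota>0$ drifts to the stronger one, but moves by at most $\iota$ per step.

\section{Running Example and Slow Societies}\label{sec:examples}

Every society in this section has two agents $\no$ and $\yes$, with beliefs $0$ and $1$, whom no other agent influences. Influences between distinct agents that we do not mention are zero.

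\subsection{Running example}

A \emph{triad} consists of a \emph{hub} and two \emph{leaves}. The hub and each leaf influence one another. In addition, $\yes$ influences the hub, and one further agent, the \emph{anchor}, influences both leaves. All these influences equal $1$.

\begin{exa}[A Single Triad]\label{exa:triad}
Take one triad anchored at $\no$, with the hub starting at $a^0=1/2$ and both leaves at $b^0=1/4$. Under the classical update nobody ever moves. Under confirmation bias,
\[
a^{t+1}=a^t+\tfrac14\bigl[f(a^t)-2f(a^t-b^t)\bigr],\qquad
b^{t+1}=b^t+\tfrac13\bigl[f(a^t-b^t)-f(b^t)\bigr].
\]
Near $0$, the linear parts of both brackets vanish on the line $a=2b$. Only the quadratic terms move the triad along this line. \hfill$\lhd$
\end{exa}

\begin{lem}[Slow Radicalization]\label{lem:triad}
In Example~\ref{exa:triad}, $b^t\le1/4$ and $\dfrac{3}{t+14}\le b^t\le\dfrac{14}{t+44}$ for all $t\ge0$.
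\end{lem}

\subsection{Latent polarization}

If the anchor of a triad is held at belief $u$, the triad has an equilibrium with its leaves at $\sqrt{u(1+u)/2}$. So a triad follows its anchor to $0$, but only as the square root. We compose these square roots.

The \emph{cascade} of length $k$ has $k$ triads. The first is that of Example~\ref{exa:triad}. Each later triad is anchored at a leaf of the previous one, and its three members start at belief $1$. There are also $3k$ followers, who start at $1$ and are influenced only by $\yes$. This is a weakly connected $(n,1,1/4)$-society with $n=6k+2$, in which each agent hears at most three others.

\begin{thm}[Latent Polarization]\label{thm:latent}
The cascade has the following properties.
\begin{enumerate}
\item For $0<\eps\le1/2$ and $t\ge0$, at most $3\log_2\log_2(t+14)+O(\log(1/\eps))$ agents have belief below $1-\eps$ at time $t$.
\item Half of the agents converge to $0$ and the other half stay at $1$. In particular, $\rho(B^t)=\rho^*$ for all large $t$.
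\item Under the classical update, $\|B^t-B^\infty\|\le(11/12)^t$, and only $O(\log(1/\eps))$ agents ever have belief below $1-\eps$.
\end{enumerate}
The implied constants do not depend on $k$.
\end{thm}

Hence, for any fixed $\eta>0$, the polarization of a large cascade stays below $\eta$ for $2^{2^{\Omega(n)}}$ steps before it rises to $\rho^*$. Without the bias it is $O(1/n)$ at all times.

\subsection{The slowest societies}

An agent who hears $\no$ and $\yes$ equally never moves, because $f(-z)+f(1-z)=0$. If $\no$ is replaced by an agent with a small belief $y$, the listener drifts towards $1/2$ at a rate proportional to $y$. When $y\approx c/t$, the coefficient $c$ thus becomes an \emph{exponent} of $t$. We make $c$ very small by weakening the signal of the triad.

Start from Example~\ref{exa:triad}, let $m\ge0$, and call one of the leaves $y_{m+1}$. Add agents $y_1,\dots,y_m$ with initial belief $0$. Agent $y_j$ is influenced by $y_{j+1}$ with weight $1/q$, and by $\no,y_1,\dots,y_{j-1}$ with weight $1$. Finally add an agent $z$ with initial belief $3/4$, who is influenced by $y_1$ and by $\yes$, each with weight $1/q$. There are $n=m+6$ agents.

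\begin{thm}[Lower Bound]\label{thm:lower}
For all $n\ge6$ and $q\ge1$, this weakly connected $(n,q,1/4)$-society satisfies
\[
T(\eps)\ge\Bigl(\frac1{4\eps}\Bigr)^{E}-1\quad\text{for }0<\eps<\tfrac14,
\qquad\text{where }E=\frac{q^{m+1}\,m!}{14\cdot12^m}\ge\Bigl(\frac{qn}{500}\Bigr)^{n-5}.
\]
\end{thm}

Six agents already give a time exponential in $1/\Inf_{\min}$, whereas the bound of~\cite{AAKQV} is polynomial in $1/\Inf_{\min}$ for fixed $n$. Copies of $z$ also give the reverse of Theorem~\ref{thm:latent}: a split that looks permanent and is not.

\begin{cor}[Lingering Polarization]\label{cor:linger}
For all $m\ge0$ and $l\ge1$ there is an unweighted society of $m+5+2l$ agents in which $l$ agents stay below $0.2$ and $l$ agents stay above $0.8$ as long as $\ln(t+1)\le m!/(50\cdot12^m)$, although all $2l$ of them converge to $1/2$.
\end{cor}

\section{Belief and Polarization Convergence}\label{sec:upper}

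We now show that no society is much slower than that of Theorem~\ref{thm:lower}. Fix an $(n,q,\delta)$-society and put
\[
N=qn,\qquad\Lambda=(4N)^n/\delta,\qquad H=\Lambda^n .
\]
Every positive $w_{ij}$ is at least $1/N$. All constants implied by $O(\cdot)$ are absolute.

\subsection{Doubt and order of convergence}

The \emph{doubt} of a belief $x$ is $\db{x}=\min(x,1-x)$. An agent cannot be much more certain than those she hears.

\begin{lem}[Spread of Doubt]\label{lem:doubt}
If $j=i$ or $j\to i$, then $\db{F_i(x)}\ge\db{x_j}/(2N)$ for every $x$. Hence, if there is a path of length at most $k$ from $j$ to $i$, then $\db{B_i^{t+k}}\ge(2N)^{-k}\db{B_j^t}$.
\end{lem}

\begin{defi}[Order]
A nonnegative sequence $(e_t)$ has \emph{order} $p\ge1$ if $e_t\le\eps$ whenever $0<\eps\le1/H$ and $t\ge\eps^{-p}$. It has \emph{strong order} $p$ if its tail sums $\sum_{s\ge t}e_s$ have order $p$. A set of agents has (strong) order $p$ if their beliefs converge and the largest distance to the limit has (strong) order $p$.
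\end{defi}

\subsection{Components that hear only radicals}

An \emph{input} of a set $S\subseteq\Ag$ is an agent $j\notin S$ with $j\to i$ for some $i\in S$. By a \emph{component} we mean a strongly connected component. A component is \emph{frozen} if its members, and all agents with a path to them, are initially radical. Frozen components never move. A component is \emph{primary} if it is not frozen and each of its inputs $j$ converges to some $\sigma_j\in\{0,1\}$.

Let $S$ be primary. The \emph{net pull} on $i\in S$ is $\nu_i=\sum_{j\notin S}w_{ij}(2\sigma_j-1)$. Given $\sigma\in\{0,1\}^S$, extended to the inputs by their limits, let $\chi_{ij}=-1$ if $\sigma_i=\sigma_j$ and $\chi_{ij}=1$ otherwise. To first order, the distances $u_i=|x_i-\sigma_i|$ change in one step by
\[
(M^\sigma u)_i=\sum_{j\in S}w_{ij}u_j+u_i\sum_{j\to i}\chi_{ij}w_{ij}\qquad(i\in S).
\]
The matrix $\mathrm{Id}+M^\sigma$ is nonnegative and irreducible. Let $\lambda(\sigma)$ be the largest real eigenvalue of $M^\sigma$.

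\begin{defi}[Types of Primary Components]
A primary component is \emph{neutral} if all its net pulls are zero. Otherwise it is \emph{radicalizing} if $\lambda(\sigma)\le0$ for some $\sigma$, and \emph{moderating} if $\lambda(\sigma)>0$ for all $\sigma$. A radicalizing component with $\lambda(\sigma)=0$ is \emph{critical}.
\end{defi}

The triad of Example~\ref{exa:triad} is critical, and the agent $z$ of Theorem~\ref{thm:lower} is neutral. The next lemmas show that these local conditions decide the global behavior.

\begin{lem}[Radicalizing Components]\label{lem:rad}
Let $S$ be radicalizing, with $\lambda(\sigma)\le0$ and inputs of order $p$. Then $S$ converges to $\sigma$ with order $O(p)$. If $\lambda(\sigma)<0$ and the inputs have strong order $p$, then $S$ has strong order $O(p)$.
\end{lem}

\begin{lem}[Moderating Components]\label{lem:mod}
Let $S$ be moderating, with inputs of order $p$. Then $S$ has order $O(p)$, and its limits have doubt at least $\Lambda^{-4}$.
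\end{lem}

A neutral component is driven by the total doubt of its inputs. To bound its settling time we must exclude that this total diverges extremely slowly.

\begin{lem}[Critical Components Are Slow]\label{lem:slow}
Let $S$ be critical, and let $S$ and its inputs have order $p$. There is $t_1\le H^{O(p)}$ such that, for $t_1\le t<t'$,
\[
\sum_{s=t}^{t'-1}\max_{i\in S}\db{B_i^s}\ge\frac{\ln t'}{8p}-O(\ln t).
\]
\end{lem}

\begin{lem}[Neutral Components]\label{lem:neutral}
Let $S$ be neutral, with inputs of order $p$.
\begin{enumerate}
\item If the inputs have strong order $p$, then $S$ has order $O(p)$, and its limits have doubt at least $\Lambda^{-2}$.
\item Suppose that some critical component has a path to $S$, and that this component and its inputs have order $p$. Then all beliefs in $S$ converge to $1/2$ with order $O(p^2(3N)^n)$.
\end{enumerate}
\end{lem}

\subsection{Convergence in arbitrary influence graphs}

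The large loss in Lemma~\ref{lem:neutral}(2) occurs at most once along any path. A neutral component keeps some doubt, and agents who hear lasting doubt follow their inputs closely.

\begin{lem}[Agents Who Hear Doubt]\label{lem:rest}
Let the inputs of a set $S$ have order $p$, and let each of their limits be radical or have doubt at least $\Lambda^{-4}$. Suppose that every agent of $S$ can be reached, through agents of $S$, from an input whose limit is not radical. Then $S$ has order $O(p)$.
\end{lem}

\begin{thm}[Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that beliefs converge in every $(n,q,\delta)$-society, and
\[
T(\eps)\le\Bigl(\frac q{\delta\eps}\Bigr)^{(Cqn)^n}\qquad\text{for }0<\eps\le\tfrac12 .
\]
\end{thm}

If every limit belief is more than $\eps$ away from the borderline points between bins, then polarization is constant from time $T(\eps)$ on. Taking logarithms twice in Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the worst case.

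\begin{cor}[Worst-Case Settling Time]
Fix $0<\eps<1/4$ and $0<\delta\le1/4$. Let $T_{n,q}$ be the maximum of $T(\eps)$ over all $(n,q,\delta)$-societies. Then, as $n\to\infty$ and uniformly in $q$,
\[
\ln\ln T_{n,q}=(1+o(1))\,n\ln(qn).
\]
\end{cor}

\section{Conditions for Slow Convergence}\label{sec:conditions}

For most of their convergence proof, Alvim et al.\ assume that the beliefs $0$ and $1$ are not both present initially~\cite[Section~4.2]{AAKQV}. They then remove this assumption for strongly connected graphs. Either hypothesis alone keeps the time singly exponential, so the second exponential appears only when both are dropped.

\begin{prop}[Singly Exponential Cases]\label{prop:single}
Suppose that an $(n,q,\delta)$-society is strongly connected, or that $0$ and $1$ do not both occur among its initial beliefs. Then $T(\eps)\le(qn/\delta)^{O(n^2)}\ln(1/\eps)$ for $0<\eps\le1/2$.
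\end{prop}

Balanced weakly connected graphs are strongly connected~\cite[Section~5.1]{AAKQV}. Thus a weakly connected society can be doubly exponentially slow only if it has opposite radicals and some agent exerts more influence than she receives.

\section{Related Work}\label{sec:related}

\subsection{Comparison to DeGroot's model}
The classical update is a Markov chain with a positive diagonal whose positive entries are at least $1/(qn)$. Standard absorption and coupling estimates give $T(\eps)\le(qn)^{O(n)}\ln(1/\eps)$ on every graph. Exponential lower bounds on directed graphs are due to Olshevsky and Tsitsiklis~\cite{OT}; see also Charron-Bost, F\"ugger and Nowak~\cite{CFN}. Under confirmation bias, the same expression $(qn)^{\Theta(n)}\ln(1/\eps)$ describes the \emph{logarithm} of the worst settling time, for fixed $\delta$ and large $n$.

\subsection{Other related work}

\subsubsection*{Cognitive biases}
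The closest work is~\cite{AAKQV} and its generalizations by Alvim, Gaspar da Silva, Knight and Valencia~\cite{AGKV} and by Paz, Rocha, Tob\'on and Valencia~\cite{PRTV}. These papers give conditions for consensus. In particular, \cite{AGKV} shows, for a class of continuous biases, that an arbitrary graph reaches consensus exactly when its source components converge to one value. Our examples lie in the other case, where the sources disagree. We know of no earlier lower bound beyond a single exponential for the model of~\cite{AAKQV}, and of no earlier upper bound on its settling time for all graphs and initial beliefs.

\subsubsection*{Networks that change}
The one-dimensional Hegselmann--Krause model has cubic worst-case freezing time, with the lower bound due to Ye and Goel~\cite{YG}. Its heterogeneous version need not converge~\cite{ET}. Chazelle showed that general influence systems are Turing complete~\cite{Ch1}, and that flocking can take a tower-of-twos number of steps~\cite{Ch2}. These results use edges that appear and disappear. Here the graph is fixed, and all agents use one continuously differentiable rule.

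\subsubsection*{Sources of the techniques}
Repeated square roots in a chain of critical components are known from decomposable branching processes (Foster and Ney~\cite{FN}) and from lower bounds for Newton's method (Esparza, Kiefer and Luttenberger~\cite{EKL}). The cascade realizes this mechanism in an averaging model. Testing boundary states by a Perron eigenvalue is standard in selection--migration models~\cite{Kar}. Our use of log-odds was suggested by the maximum principle of J\"ager and Kaul for maps into a hemisphere~\cite{JK}. In these coordinates the linearization has the form of a signed consensus system, as studied by Altafini~\cite{Alt}. The proofs below do not depend on results from these papers.

\section{Conclusions and Future Work}\label{sec:conclusion}

The convergence bound of~\cite{AAKQV} extends to all influence graphs at the price of one more exponential, and this price cannot be avoided. In the worst case, then, a long simulation says little about eventual polarization: a society can look united and end divided, or the reverse.

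Two questions remain. Our bounds leave a gap between $q^{n-5}$ and $q^n$ in the exponent, which matters for small $n$. It would also be useful to know whether the limit beliefs can be approximated in polynomial time, without running the dynamics.

\appendix
\section{Proofs}\label{sec:proofs}

The proofs for Section~\ref{sec:examples} use results of Section~\ref{sec:upper} to identify limits. The proofs for Section~\ref{sec:upper} use nothing from Section~\ref{sec:examples}.

\subsection{The constructions}

\begin{proof}[Proof of Lemma~\ref{lem:triad}]
Let $d=a-b$, and let primes denote the next time step. We show by induction that $0<b/2\le d\le b\le1/4$. This holds at time $0$. Assume it at the current time, so that $\theta=1-a\in[1/2,1]$. From $f(a)=f(b)+f(d)-2bd$ and $f(b)-f(d)=\theta(b-d)$ we get
\[
a'=a+\tfrac\theta4(b-d)-\tfrac{bd}2,\qquad
b'=b-\tfrac\theta3(b-d),\qquad
b'-d'=\bigl(1-\tfrac{11\theta}{12}\bigr)(b-d)+\tfrac{bd}2 .
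\]
Hence $(2b+d)/3\le b'\le b$. Since $5b\le14d$,
\[
0\le b'-d'\le\tfrac{13}{24}(b-d)+\tfrac d8\le\tfrac{2b+d}6\le\tfrac{b'}2 ,
\]
which completes the induction.

Now let $v=4a+3b=7b+4d\in[9b,11b]$. Then $v'=v-2bd$, and $v^2/121\le2bd\le2v^2/81$. Initially $v=11/4$, and $v$ decreases, so
\[
\frac1{121}\le\frac1{v'}-\frac1v\le\frac2{81-2v}\le\frac1{37}.
\]
At time $t$ we thus have $(t+44)/121\le1/v\le(t+14)/37$. The claim follows from $v/11\le b\le v/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
Let $a_r^s$ and $b_r^s$ be the beliefs of the hub and of the leaves of triad $r$ at time $s$.

(1) Fix $t$ and put $u_1=3/(t+14)$. For $r\ge2$ put
\[
u_r=\sqrt{u_{r-1}(1+u_{r-1})/2},\qquad d_r=u_r-u_{r-1},\qquad v_r=u_r+d_r .
\]
The AM--GM inequality gives $0\le d_r\le(1-u_{r-1})/4$, so $v_r\le1$. Also
\[
f(v_r)-2f(d_r)=u_{r-1}+u_{r-1}^2-2u_r^2=0 .
\]
By Lemma~\ref{lem:triad}, $b_1^s\ge u_1$ for $s\le t$. We claim that $a_r^s\ge v_r$ and $b_r^s\ge u_r$ for $r\ge2$ and $s\le t$. This is clear for $s=0$. Assume it for some $s<t$. On $[-d_r,1]$ we have $f\ge-f(d_r)$. Moreover $a_r^s-u_r\in[d_r,1-d_r]$, and on this interval $f\ge f(d_r)$. By~\eqref{eq:slope}, lowering an agent's own belief lowers her next belief, so
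\begin{align*}
a_r^{s+1}&\ge v_r+\tfrac14\bigl[f(v_r)+2f(b_r^s-v_r)\bigr]\ge v_r+\tfrac14\bigl[f(v_r)-2f(d_r)\bigr]=v_r,\\
b_r^{s+1}&\ge u_r+\tfrac13\bigl[f(a_r^s-u_r)+f(b_{r-1}^s-u_r)\bigr]\ge u_r .
\end{align*}
This proves the claim.

Since $2u_r\ge\sqrt{2u_{r-1}}$, we have $2u_r\ge(t+14)^{-2^{1-r}}$. So $u_{r_0}\ge1/4$ for $r_0=\lceil\log_2\log_2(t+14)\rceil+1$. Since also $u_r\ge u_{r-1}^{3/4}$, we get $u_{r_0+j}\ge4^{-(3/4)^j}\ge1-2(3/4)^j$. Thus only $\no$ and the first $r_0+O(\log(1/\eps))$ triads can be below $1-\eps$ at time $t$.

(2) The $3k$ followers and $\yes$ stay at $1$. No triad is frozen. Suppose that the anchor of a triad converges to $0$ with some order. Then the triad is primary and not neutral. For $\sigma=0$, the matrix $M^\sigma$ annihilates the positive vector that is $2$ at the hub and $1$ at the leaves, so $\lambda(\sigma)=0$. By Lemma~\ref{lem:rad} the triad converges to $0$ with some order. By induction all $k$ triads do, and with $\no$ they make up $3k+1=n/2$ agents.

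(3) The classical update has the fixed point $a_r=1-\frac23(3/4)^r$, $b_r=1-(3/4)^r$. The update is monotone and starts at or above this point, so it stays there or above. If the deviations from this point are at most $\frac34e$ at hubs and at most $e$ at leaves, then one step later the same holds with $\frac{11}{12}e$ in place of $e$. Initially it holds with $e=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the names of agents for their beliefs. All $y_j$ stay in $[0,1/4]$, because updates are convex combinations and $y_{m+1}\le1/4$. For $y,\tilde y\in[0,1/4]$ the bias factor lies in $[3/4,1]$, so $f(\tilde y-y)\le\tilde y-\frac34y$. Fix $t$ and let $Y_j=\sum_{s<t}y_j^s$. For $j\le m$, summing the updates of $y_j$ gives
\[
0\le|\Ag_{y_j}|\,y_j^t\le\tfrac1q\bigl(Y_{j+1}-\tfrac34Y_j\bigr)-\tfrac34jY_j+\sum_{i<j}Y_i .
\]
If $Y_i\le\frac23Y_j$ for all $i<j$, it follows that
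\[
Y_{j+1}\ge\Bigl(\frac34+\frac{q(j+8)}{12}\Bigr)Y_j\ge\frac32Y_j .
\]
By induction this holds for all $j\le m$. Lemma~\ref{lem:triad} gives $Y_{m+1}\le14\ln(t+1)$, and therefore
\begin{equation}\label{eq:Y}
Y_1/q\le\ln(t+1)/E .
\end{equation}

Let $e_t=z^t-1/2$ and $\eta_t=2y_1^t/(3q)\le1/6$. We have $z^{t+1}-z^t=[f(z^t)-f(z^t-y_1^t)]/(3q)$. Taylor's formula gives
\begin{equation}\label{eq:e}
e_{t+1}=(1-\eta_t)e_t+\vartheta_t\,\eta_t\,y_1^t/2,\qquad|\vartheta_t|\le1,
\end{equation}
with $\vartheta_t=1$ when $z^t\ge y_1^t$. The sequence $y_1^t$ converges by Theorem~\ref{thm:upper}, and its limit is $0$ by~\eqref{eq:Y}. By Lemmas~\ref{lem:triad} and~\ref{lem:doubt}, $\sum_t\eta_t=\infty$. Hence~\eqref{eq:e} implies $e_t\to0$.

On the other hand, $e_0=1/4$. By~\eqref{eq:e} and induction, $e_t>0$ and $e_{t+1}\ge(1-\eta_t)e_t\ge\exp(-y_1^t/q)\,e_t$. With~\eqref{eq:Y} this gives $e_t\ge\frac14(t+1)^{-1/E}$. Taking $t=T(\eps)$ proves the bound. Finally, $m!\ge((m+1)/(2\mathrm e))^{m+1}$ and $m+1\ge n/6$, so $E\ge(qn/(168\mathrm e))^{n-5}\ge(qn/500)^{n-5}$.
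\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linger}]
Take $q=1$, and replace $z$ by $l$ copies that start at $0.1$ and $l$ copies that start at $0.9$. Each copy satisfies~\eqref{eq:e}, so it converges to $1/2$. It moves by at most $y_1^s/3$ in step $s$. By~\eqref{eq:Y}, its total movement in the stated range is at most $14/150<0.1$.
\end{proof}

\subsection{Tools for the upper bound}

The letter $\kappa$ denotes a positive quantity $\Lambda^{-O(1)}$ that may change from line to line. Multiplying a sequence of order $p$ by $H^{O(1)}$ gives a sequence of order $O(p)$.

Let $S$ be a set of agents whose inputs converge. We write $x^t$ for the restriction of $B^t$ to $S$. We write $\xi_t$ for the largest distance of an input from its limit at time $t$, with $\xi_t=0$ if there are no inputs. Let $G:[0,1]^S\to[0,1]^S$ be the update of $S$ with every input held at its limit. Then $\|x^{t+1}-G(x^t)\|\le\xi_t$, and so
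\begin{equation}\label{eq:pert}
\|x^{t+n}-G^n(x^t)\|\le3^n\sum_{s=t}^{t+n-1}\xi_s .
\end{equation}
A \emph{box} is a product of closed intervals. It is \emph{invariant} if $G$ maps it into itself.

\begin{lem}[Recurrence]\label{lem:rec}
Let $(\xi_t)$ have order $p$, and let $h\in\{1,3\}$. Let $1\le\Gamma\le H^{O(1)}$ and $t_0\le H^{O(p)}$. Suppose that for $t\ge t_0$ we have $0\le V_t\le\Gamma$ and
\begin{equation}\label{eq:rec}
V_{t+n}\le V_t-V_t^h/\Gamma+\Gamma\sum_{s=t}^{t+n-1}\xi_s .
\end{equation}
Then $(V_t)$ has order $O(p)$. If $h=1$, then for $t_0\le t\le t'$,
\begin{equation}\label{eq:sum}
\sum_{s=t}^{t'}V_s\le H^{O(1)}\Bigl(\sup_{s\ge t}V_s+\sum_{s=t}^{t'+n}\xi_s\Bigr).
\end{equation}
In particular, if $h=1$ and $(\xi_t)$ has strong order $p$, then $(V_t)$ has strong order $O(p)$.
\end{lem}

\begin{proof}
Let $\eps\le1/H$ and $\gamma=(\eps/2)^h/(2\Gamma)$. From some time $\eps^{-O(p)}\ge t_0$ on, the last term of~\eqref{eq:rec} is at most $\gamma$. Then $V_t\ge\eps/2$ implies $V_{t+n}\le V_t-\gamma$, and $V_t<\eps/2$ implies $V_{t+n}\le\eps$. So $V_t\le\eps$ holds permanently after $O(n\Gamma/\gamma)\le\eps^{-O(1)}$ further steps. For~\eqref{eq:sum}, sum~\eqref{eq:rec} over the times $t,\dots,t'$ and telescope.
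\end{proof}

\begin{lem}[Trapping]\label{lem:trap}
Let $S$ be primary, with inputs of order $p$, and let $\mathcal C=[\Lambda^{-2},1-\Lambda^{-2}]^S$. There is $t_0\le H^{O(p)}$ such that $x^{t_0}\in\mathcal C$ and $\xi_t\le1/4$ for all $t\ge t_0$. Every invariant box that contains $\mathcal C$ contains $x^t$ for all $t\ge t_0$.
\end{lem}

\begin{proof}
Let $\tau\le\lceil H^p\rceil$ be least such that $\xi_t\le1/4$ for all $t\ge\tau$, and put $t_0=\tau+n$. Suppose $\tau=0$. Since $S$ is not frozen, some agent in $S$ or with a path to $S$ has initial doubt at least $\delta$. Suppose $\tau>0$. Then some input $j$ has $|B_j^{\tau-1}-\sigma_j|>1/4$. By~\eqref{eq:slope}, $1/(4n)\le|B_j^\tau-\sigma_j|\le1/4$, so $j$ has doubt at least $1/(4n)$ at time $\tau$. In both cases Lemma~\ref{lem:doubt} gives $x^{t_0}\in\mathcal C$.

Next, let $l\in[0,1/4]$ and let $y\in[0,1]$ satisfy $|y-\sigma_j|\le1/4$. Then $f(y-l)\ge f(\sigma_j-l)$, because $f$ increases on $[-1/4,1/4]$ and decreases on $[1/2,1]$. Suppose that $t\ge t_0$ and that $x^t$ lies in an invariant box containing $\mathcal C$. Let $l\le1/4$ be the lower end of its $i$-th interval, and let $\tilde x$ be $x^t$ with coordinate $i$ lowered to $l$. By~\eqref{eq:slope} and the inequality just shown, $x_i^{t+1}\ge G_i(\tilde x)\ge l$. The upper ends are symmetric.
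\end{proof}

\begin{lem}[Spectral Bounds]\label{lem:spec}
Let $S$ be primary and $\sigma\in\{0,1\}^S$. Then $\lambda(\sigma)=0$ or $|\lambda(\sigma)|\ge1/\Lambda$. The eigenvalue $\lambda(\sigma)$ has a right eigenvector $\phi$ and a left eigenvector $\ell$, each with entries that sum to $1$ and are at least $(3N)^{-|S|}$.
\end{lem}

\begin{proof}
Row $i$ of $M^\sigma$ becomes integral when multiplied by $q|\Ag_i|\le N$. So the lowest nonzero coefficient of the characteristic polynomial has modulus at least $N^{-n}$. Up to sign, this coefficient is the product of the nonzero eigenvalues. All eigenvalues have modulus at most $2$, so the nonzero ones have modulus at least $(2N)^{-n}$.

The Perron--Frobenius theorem gives positive eigenvectors. For an edge $j\to i$ inside $S$ we have $3\phi_i\ge(\lambda(\sigma)-M^\sigma_{ii})\phi_i\ge\phi_j/N$, and likewise $3\ell_j\ge\ell_i/N$. Each vector has an entry of at least $1/N$, and $S$ is strongly connected.
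\end{proof}

In the coordinates $u_i=|x_i-\sigma_i|$, the update reads
\[
u_i'=u_i+\sum_{j\to i}w_{ij}\,\psi_{\chi_{ij}}(u_i,u_j),\qquad
\psi_{-1}(a,b)=f(b-a),\quad\psi_1(a,b)=f(1-a-b).
\]
Let $o(a)=a/(1-a)$ denote the odds of $a$.

\begin{lem}[Comparison with the Linearization]\label{lem:odds}
Let $\chi=\pm1$. For $a,b\in[0,1]$,
\begin{equation}\label{eq:psilow}
\psi_\chi(a,b)\ge b+\chi a-2a^2-2b^2 .
\end{equation}
For $a,b\in[0,1)$,
\begin{equation}\label{eq:psiup}
\psi_\chi(a,b)\le(1-a)^2\bigl(o(b)+\chi\,o(a)\bigr)-\tfrac14(1-a)\,b\,(b+\chi a)^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $d=b+\chi a$. If $\chi=-1$, then $\psi_\chi=d-d|d|$. If $\chi=1$, then $\psi_\chi$ equals $d(1-d)$ for $d\le1$ and $(2-d)(1-d)$ for $d>1$. In all cases $\psi_\chi\ge d-d^2$, which gives~\eqref{eq:psilow}.

Let $\Delta=(1-a)^2(o(b)+\chi\,o(a))-\psi_\chi(a,b)$. If $\chi=-1$, then $\Delta=d^2/(1-b)+d|d|\ge bd^2$. If $\chi=1$ and $d\le1$, then
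\[
(1-b)\Delta=b\bigl(a^2+2b(1-a)-b^2\bigr)\ge b(a^2+b^2)\ge bd^2/2 .
\]
If $\chi=1$ and $d>1$, then $\psi_1\le0$, so $\Delta\ge(1-a)\bigl((1-a)b+a\bigr)\ge(1-a)b\ge\frac14(1-a)bd^2$.
\end{proof}

\subsection{Radical limits}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
We work in the coordinates $u$. Write $\lambda=\lambda(\sigma)$, and take $\phi$ from Lemma~\ref{lem:spec}. Let $V(u)=\max_{i\in S}o(u_i)/\phi_i$, so that $\|u\|\le V(u)$. For $0<r\le\Lambda^3$ the set $\{V\le r\}$ is the box $\prod_i[0,c_i]$ with $o(c_i)=r\phi_i$. Here $1-c_i\ge\kappa$ and $c_i\ge\kappa r$. For inputs we set $u_j=c_j=0$.

For $u$ in this box, define the \emph{slacks} $g_i=c_i-u_i$ and $g_i'=c_i-G_i(u)$. We raise $u_i$ to $c_i$ using~\eqref{eq:slope}, and then apply~\eqref{eq:psiup} and $M^\sigma\phi=\lambda\phi$:
\begin{align*}
g_i'&\ge\frac{g_i}n-\sum_{j\to i}w_{ij}\psi_{\chi_{ij}}(c_i,u_j)\\
&\ge\frac{g_i}n+(1-c_i)^2\Bigl(|\lambda|r\phi_i+\sum_{j\to i}w_{ij}\bigl(o(c_j)-o(u_j)\bigr)\Bigr)
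+\frac{1-c_i}4\sum_{j\to i}w_{ij}u_j(u_j+\chi_{ij}c_i)^2 .
\end{align*}
Now $o(c_j)-o(u_j)\ge g_j$, and $b\mapsto b(b\pm c_i)^2$ is $8$-Lipschitz on $[0,1]$. Therefore
\begin{equation}\label{eq:slack}
g_i'\ge\kappa\Bigl(g_i+|\lambda|r+\sum_{j\to i}\bigl[g_j+c_j(c_j+\chi_{ij}c_i)^2\bigr]\Bigr).
\end{equation}
In particular, the box is invariant.

Let $h=1$ if $\lambda<0$ and $h=3$ if $\lambda=0$. We claim that $g_i'\ge\kappa r^h$ for some $i$. For $\lambda<0$ this follows from Lemma~\ref{lem:spec}. For $\lambda=0$ it suffices to find an edge $j\to i$ inside $S$ with $|c_j+\chi_{ij}c_i|\ge\kappa r$. Any edge inside $S$ with $\chi_{ij}=1$ will do. If there is none, then $\sigma$ is constant on $S$, and
\[
0=(M^\sigma\phi)_i=\sum_{j\in S}w_{ij}(\phi_j-\phi_i)\pm\nu_i\phi_i .
\]
As $S$ is not neutral, $|\nu_i|\ge1/N$ for some $i$. So some edge $j\to i$ inside $S$ has $|\phi_j-\phi_i|\ge\phi_i/N$, and then $|c_j-c_i|=r|\phi_j-\phi_i|(1-c_i)(1-c_j)\ge\kappa r$. This proves the claim.

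By~\eqref{eq:slack}, slack persists at each agent and spreads along edges, losing a factor $\kappa$ per step. After $n$ steps of $G$, every slack is at least $H^{-O(1)}r^h$. Since $r-o(u_i)/\phi_i\ge g_i$, taking $r=V(u)$ gives
\[
V(G^n(u))\le V(u)-H^{-O(1)}V(u)^h\qquad\text{when }V(u)\le\Lambda^3 ,
\]
the case $V(u)=0$ being trivial. The invariant box $\{V\le\Lambda^3\}$ contains $\mathcal C$, so by Lemma~\ref{lem:trap} it contains the trajectory from time $t_0$ on. On this box $V$ is $\Lambda^{O(1)}$-Lipschitz. Hence~\eqref{eq:pert} yields~\eqref{eq:rec}, and Lemma~\ref{lem:rec} gives both statements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $u^t$ be the vector of distances of the agents of $S$ from their limit $\sigma$. Let $y_t=\ell\cdot u^t$, so that $y_t\le\|u^t\|\le\Lambda y_t$. Take $t_0$ from Lemma~\ref{lem:trap}, and let $t\ge t_0$. In~\eqref{eq:psilow}, the terms $b-2b^2$ that come from inputs are nonnegative. Hence
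\[
u_i^{t+1}\ge u_i^t+(M^\sigma u^t)_i-2(u_i^t)^2-2\sum_{j\in S}w_{ij}(u_j^t)^2 .
\]
From $\ell M^\sigma=0$ we get $\sum_{i\in S}\ell_iw_{ij}=-\ell_jM^\sigma_{jj}\le\ell_j$ for $j\in S$. Therefore
\begin{equation}\label{eq:y}
y_{t+1}\ge y_t-4\sum_i\ell_i(u_i^t)^2\ge(1-4\|u^t\|)\,y_t .
\end{equation}
If $y_t\le1/(8\Lambda)$, this gives $1/y_{t+1}\le1/y_t+8\Lambda$. Otherwise~\eqref{eq:slope} gives $1/y_{t+1}\le n/y_t\le8n\Lambda$. As $y_{t_0}\ge\Lambda^{-2}$, we obtain $1/y_t\le\Lambda^2+8n\Lambda t$.

Let $t_1=\max(t_0,\lceil H^p\rceil)$. For $s\ge t_1$ we have $\|u^s\|\le s^{-1/p}\le1/8$. So $\|u^s\|$ is the largest doubt in $S$, and $1-4\|u^s\|\ge\exp(-8\|u^s\|)$. By~\eqref{eq:y}, and since $t\ge\Lambda$,
\[
8\sum_{s=t}^{t'-1}\|u^s\|\ge\ln\frac{y_t}{y_{t'}}\ge\frac{\ln t'}p-O(\ln t).\qedhere
\]
\end{proof}

\subsection{Non-radical limits}

Let $\theta(x)=\ln o(x)$ denote the log-odds of $x$, so that $\theta'=1/f$.

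\begin{lem}[Contraction in Log-Odds]\label{lem:logit}
Let $S$ be a set whose inputs converge, and let $\bar x$ be a fixed point of $G$, extended to the inputs by their limits. Assume that $\db{\bar x_j}\ge\Lambda^{-5}$ for every $j\in S$ and for every input with a non-radical limit. Assume also one of the following.
\begin{enumerate}
\item[(a)] Every agent of $S$ can be reached through $S$ from an input with a non-radical limit.
\item[(b)] $S$ is a component, and some edge $j\to i$ inside $S$ has $|\bar x_j-\bar x_i|\ge\Lambda^{-5}$.
\end{enumerate}
Let $V(x)=\max_{i\in S}|\theta(x_i)-\theta(\bar x_i)|$ and $R=11\ln\Lambda$. Then the box $\{V\le R\}$ is invariant and contains $[\Lambda^{-6},1-\Lambda^{-6}]^S$. If $x^t$ lies in this box for all $t\ge t_0$, then $V_t=V(x^t)$ satisfies~\eqref{eq:rec} for $t\ge t_0$, with $h=1$ and $\Gamma=H^{O(1)}$.
\end{lem}

\begin{proof}
The inclusion follows from $|\theta(x)|\le\ln(1/\db x)$. Let $J(x,y)=f(y-x)/f(x)$. We have $J(x,0)=-1$ and $J(x,1)=1$. For $0<x\le y<1$ put
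\[
P=(1-y)\bigl(f(y)+x^2\bigr),\qquad Q=(1-y)(y-x)^2 .
\]
Expanding gives
\[
P-Q=f'(y-x)f(y),\qquad P+Q=f'(y-x)f(x)+f(y-x)f'(x).
\]
So, as a function of $\theta_x=\theta(x)$ and $\theta_y=\theta(y)$,
\begin{equation}\label{eq:dJ}
f(x)\,dJ=-P\,(d\theta_x-d\theta_y)-Q\,(d\theta_x+d\theta_y).
\end{equation}
The reflection $(x,y)\mapsto(1-x,1-y)$ changes the signs of $J$, $\theta_x$ and $\theta_y$. Thus~\eqref{eq:dJ} also holds for $y<x$, with $P$ and $Q$ evaluated at the reflected point. In both cases, $\db y\ge\kappa$ implies $P\ge\kappa$ and $Q\ge\kappa(y-x)^2$.

Let $V(x)\le r\le R$. Put $e_j=\theta(x_j)-\theta(\bar x_j)$ for $j\in S$. For inputs with non-radical limits, put $x_j=\bar x_j$ and $e_j=0$. Define the slacks $g_j^\pm=r\mp e_j\ge0$. Fix $i\in S$, and define $c_i$ by $\theta(c_i)=\theta(\bar x_i)+r$.

Let $j\to i$ with $\bar x_j$ not radical. We integrate~\eqref{eq:dJ} from $(\bar x_i,\bar x_j)$ to $(c_i,x_j)$ along the straight segment in log-odds, parametrized by $[0,1]$. On this segment all doubts are at least $\kappa$. The difference of the two beliefs changes at speed at most $R/2$, so it keeps at least half of its initial size for a parameter length $|\bar x_j-\bar x_i|/R$. Hence
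\[
J(c_i,x_j)-J(\bar x_i,\bar x_j)\le-\kappa\bigl(g_j^++|\bar x_j-\bar x_i|^3g_j^-\bigr).
\]
For an input held at a radical limit, the left side is zero. Also $\sum_jw_{ij}J(\bar x_i,\bar x_j)=0$, since $\bar x$ is a fixed point. Raising $x_i$ to $c_i$ and using~\eqref{eq:slope}, we obtain
\[
c_i-G_i(x)\ge\frac{c_i-x_i}n-f(c_i)\sum_{j\to i}w_{ij}J(c_i,x_j)
\ge\kappa\Bigl(g_i^++\sum_{\substack{j\to i\\0<\bar x_j<1}}\bigl[g_j^++|\bar x_j-\bar x_i|^3g_j^-\bigr]\Bigr).
\]
The same bound holds at the lower face, with $+$ and $-$ exchanged. So $\{V\le r\}$ is invariant. Since $\theta'\ge1$, the right side is also a lower bound for the new slack $g_i^+$, and likewise for $g_i^-$.

In case (a), the inputs with non-radical limits have both slacks equal to $r$ at all times. In case (b), $g_j^++g_j^-=2r$ on the given edge, so both slacks of $i$ are at least $\kappa r$ after one step. In either case, all slacks in $S$ are at least $H^{-O(1)}r$ after $n$ steps. Thus $V(G^n(x))\le(1-H^{-O(1)})V(x)$. Since $V$ is $\Lambda^{O(1)}$-Lipschitz on the box, \eqref{eq:pert} gives~\eqref{eq:rec}.
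\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubt}]
The number $x+f(y-x)$ equals $y-(y-x)^2$ if $y\ge x$, and $y+(x-y)^2$ otherwise. So it is at least $f(y)\ge\db y/2$. Now $F_i(x)$ is a convex combination of the numbers $x_i+f(x_j-x_i)$ for $j\in\Ag_i$, with all coefficients at least $1/N$. Hence $F_i(x)\ge\db{x_j}/(2N)$. The bound for $1-F_i(x)$ is symmetric, and the second statement follows by iteration.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mod}]
For $0<\mu<1$, Brouwer's theorem gives $x^\mu\in(0,1)^S$ with $x_i^\mu=(1-\mu)G_i(x^\mu)+\mu/2$ for all $i$. Choose $\sigma\in\{0,1\}^S$ so that the distances $u_i=|x_i^\mu-\sigma_i|$ lie in $(0,1/2]$. In these coordinates the fixed-point equation implies $G_i(u)\le u_i$. By~\eqref{eq:psilow}, $(M^\sigma u)_i\le4\|u\|^2$. Multiplying by $\ell$ and using Lemma~\ref{lem:spec} gives
\[
\Lambda^{-2}\|u\|\le\lambda(\sigma)\,\ell\cdot u\le4\|u\|^2 .
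\]
So some coordinate of $x^\mu$ has doubt at least $\Lambda^{-2}/4$. A limit point $\bar x$ as $\mu\to0$ is a fixed point of $G$ with the same property. By Lemma~\ref{lem:doubt}, all its coordinates have doubt at least $\Lambda^{-4}$.

Choose $i$ with $|\nu_i|\ge1/N$. Since $\sum_{j\in S}w_{ij}f(\bar x_j-\bar x_i)=-\nu_if(\bar x_i)$, condition (b) of Lemma~\ref{lem:logit} holds. By Lemma~\ref{lem:trap}, the trajectory stays in the box $\{V\le R\}$ from time $t_0$ on. Lemma~\ref{lem:rec} and $\|x-\bar x\|\le V(x)$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neutral}]
As all net pulls vanish, $G_i(x)=x_i+\sum_{j\in S}w_{ij}f(x_j-x_i)$. So the cube $\mathcal C$ is invariant, and $x^t\in\mathcal C$ for $t\ge t_0$ by Lemma~\ref{lem:trap}. On $\mathcal C$, a step of $G$ multiplies $x$ by a stochastic matrix whose entries on the diagonal and on the edges are at least $\kappa$. A product of $n$ such matrices has all entries at least $H^{-O(1)}$, so it shrinks the spread by a factor $1-H^{-O(1)}$. By~\eqref{eq:pert}, the spread $\omega_t=\max_ix_i^t-\min_ix_i^t$ satisfies~\eqref{eq:rec} with $h=1$. Hence $(\omega_t)$ has order $O(p)$ and satisfies~\eqref{eq:sum}.

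For $\sigma=0$ on $S$ we have $(M^\sigma u)_i=\sum_{j\in S}w_{ij}(u_j-u_i)$, so $\lambda(\sigma)=0$. Let $\ell$ be the left eigenvector from Lemma~\ref{lem:spec}. For an input $j$, let $u_j^t=|B_j^t-\sigma_j|$. Put
\[
z_t=\ell\cdot x^t-\tfrac12,\qquad\eta_t=\sum_{i\in S}\sum_{j\notin S}\ell_iw_{ij}u_j^t .
\]
Then $(3N)^{-|S|-1}\xi_t\le\eta_t\le\xi_t$. Since $\nu_i=0$,
\[
x_i^{t+1}-x_i^t=\sum_{j\in S}w_{ij}f(x_j^t-x_i^t)+\sum_{j\notin S}w_{ij}\bigl[f(B_j^t-x_i^t)-f(\sigma_j-x_i^t)\bigr].
\]
The $\ell$-average of the first sum has modulus at most $\omega_t^2$, because its linear part vanishes. For either value of $\sigma_j$, the bracket is within $(u_j^t)^2$ of $(1-2x_i^t)u_j^t$. Moreover, $1-2x_i^t$ is within $2\omega_t$ of $-2z_t$. Therefore
\begin{equation}\label{eq:z}
|z_{t+1}-(1-2\eta_t)z_t|\le(\omega_t+\xi_t)^2 .
\end{equation}
Every $x_i^t$ is within $\omega_t$ of $z_t+1/2$, so it remains to study $z_t$.

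(1) Here $(\xi_t)$ and $(\omega_t)$ have strong order $O(p)$. By~\eqref{eq:z}, so does $|z_{t+1}-z_t|$. Hence $S$ has order $O(p)$, and its limit lies in $\mathcal C$.

(2) Let $\eps\le1/H$ and $\eps_1=\eps^{c}$, where the absolute constant $c$ is chosen below. Take a time $t\le\eps^{-O(p)}$ that is at least $t_0$ and the $t_1$ of Lemma~\ref{lem:slow}, and from which on $\omega_s+\xi_s\le\eps_1$. For $t'>t+n$ let $A_s=\sum_{r=s}^{t'-1}\eta_r$. As $\eta_s\le1/4$ for $s\ge t$, iterating~\eqref{eq:z} gives
\[
|z_{t'}|\le\tfrac12\exp(-2A_t)+\eps_1\sum_{s=t}^{t'-1}\exp(-2A_{s+1})\,(\omega_s+\xi_s).
\]
The indices $s$ with a given value of $\lfloor A_{s+1}\rfloor$ form an interval. On it $\sum\eta_s\le2$, hence $\sum\xi_s\le2\Lambda$, and hence $\sum\omega_s\le H^{O(1)}$ by~\eqref{eq:sum}. Summing a geometric series, the second term is at most $H^{O(1)}\eps_1$, with a constant independent of $c$. We choose $c$ so that this is at most $\eps/2$.

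For the first term, let $k=n-|S|-1$. Every agent of the critical component has a path of length at most $k$ to an input of $S$. Let $D_s$ be the largest doubt in that component at time $s$. Lemma~\ref{lem:doubt} gives $\xi_{s+k}\ge(2N)^{-k}D_s$, so $\eta_{s+k}\ge(3N)^{-n}D_s$. By Lemma~\ref{lem:slow},
\[
A_t\ge(3N)^{-n}\Bigl(\frac{\ln(t'-k)}{8p}-O\bigl(p\ln(1/\eps)\bigr)\Bigr).
\]
This is at least $\ln(1/\eps)$ for all $t'\ge\eps^{-O(p^2(3N)^n)}$, and then $|z_{t'}|\le\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rest}]
Brouwer's theorem gives a fixed point $\bar x$ of $G$. By Lemma~\ref{lem:doubt}, its coordinates have doubt at least $\Lambda^{-5}$. From time $H^{O(p)}$ on, the inputs with non-radical limits have doubt at least $\Lambda^{-5}$. From $n$ steps later on, all agents of $S$ have doubt at least $\Lambda^{-6}$. Now apply Lemma~\ref{lem:logit}(a) and Lemma~\ref{lem:rec}.
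\end{proof}

\subsection{The settling time}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Go through the components in topological order. \emph{Mark} a component if it is frozen, or if all its inputs lie in marked components that are frozen or radicalizing. Frozen components have strong order $1$. By induction and Lemma~\ref{lem:rad}, every marked component is frozen or primary.

Each use of Lemma~\ref{lem:rad} multiplies the order by an absolute constant, and there are at most $n$ components. So there is $p=2^{O(n)}$ with two properties. The union of the marked frozen and radicalizing components has order $p$. The union of those among them that are neither critical nor reachable from a critical component has strong order $p$.

Any other marked component is moderating or neutral, and every other component with a path to it is marked and is frozen or radicalizing. If it is moderating, apply Lemma~\ref{lem:mod}. If it is neutral, apply Lemma~\ref{lem:neutral}(2) when a critical component has a path to it, and Lemma~\ref{lem:neutral}(1) otherwise. In all cases it has order $O(p^2(3N)^n)$, and its limits have doubt at least $\Lambda^{-4}$.

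Let $S$ be the union of the unmarked components. Each of them has an input that lies in $S$ or in a marked moderating or neutral component. Following inputs backwards shows that Lemma~\ref{lem:rest} applies to $S$.

Thus $\Ag$ has order $P=O(p^2(3N)^n)=2^{O(n)}N^n$, and $T(\eps)\le(2H/\eps)^P$ for $\eps\le1/2$. Since $q/(\delta\eps)\ge4$, we have $2H/\eps\le(q/(\delta\eps))^{O(n^3)}$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
A component without inputs is frozen or neutral. In the neutral case $\xi_t=0$, and we may take $t_0=n$ in Lemma~\ref{lem:trap}. The proof of Lemma~\ref{lem:neutral} then gives $\omega_{t+n}\le(1-H^{-O(1)})\omega_t$ for $t\ge n$. The limit of the component lies between its smallest and largest beliefs. So its distance to the limit is $O(\exp(-t/H^{O(1)}))$. This settles the strongly connected case, since $H\le(qn/\delta)^{O(n^2)}$.

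In the other case, the initial beliefs lie in $[0,1-\delta]$ or in $[\delta,1]$. The update depends only on differences, so we may translate them into $[\delta/2,1-\delta/2]$, where they remain. Replace $\delta$ by $\delta/2$. Let $S$ consist of the agents outside the components without inputs. By the first paragraph, $\xi_t=O(\exp(-t/H^{O(1)}))$. As in the proof of Lemma~\ref{lem:rest}, Lemma~\ref{lem:logit}(a) applies to $S$, now with $t_0=0$. Iterating~\eqref{eq:rec} with $h=1$ gives $V_t\le H^{O(1)}\exp(-t/H^{O(1)})$, and hence $T(\eps)\le H^{O(1)}\ln(1/\eps)$.
\end{proof}

\end{document}
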